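# Dimension-Free Bounds on Variance Inflation for Refined Hybrid Probabilistic Zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hybrid Probabilistic Zonotope (HProbZ) models drift by a factor that is uniform on a cube. Its forecasts are refined as though this factor were Gaussian, and under that relaxation the uncertainty within a mode can only shrink. We ask how much it can grow under the actual prior. We prove that after $k$ scalar observations the exact posterior covariance is at most $k+11$ times the relaxed one, and that the factor $k+1$ can be approached. The bound holds for all observed values, generator matrices and noise levels, and does not depend on the number of generators. It also determines, up to an additive constant, the largest variance of a unit linear functional on a codimension-$k$ section of a cube. The same method gives a curvature inequality for HProbZ densities with two optimal constants, and prediction intervals valid under the exact posterior.

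## 1 Introduction

Sequential forecasting rests on the expectation that observing part of a trajectory makes the rest more certain. In the HProbZ model of Zhang and Alanwar [1], this happens through a bounded factor shared by all steps. Their contraction theorem replaces the uniform law of that factor by a Gaussian of equal variance. They test the replacement numerically with one generator and leave a closed-form bound open.

With several generators the replacement hides a real effect. Observations can tie the generators together so that their contributions add coherently, and the variance of a forecast then rises above its prior value. We ask: *by how much can $k$ observations inflate a predictive variance?* Elementary estimates allow a factor that grows with the number $n$ of generators. We show that $k$ alone controls the worst case (Tab. 1).

**Contributions.** **(i)** We locate the worst-case ratio of exact to relaxed variance between $k+1$ and $k+11$, and show that it equals $2$ for $k=1$ (§3). **(ii)** We show that a single-mode HProbZ density has the curvature of its Gaussian relaxation, up to a sharp additive term (§4). **(iii)** We derive prediction intervals that need no relaxation (§4). **(iv)** We compute examples in which the relaxed intervals fail (§5).

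*Table 1. Comparisons for the posterior covariance of the bounded factor.*

| Source | Compared with | Scope | Factor |
|---|---|---|---|
| Zhang–Alanwar [1] | relaxation | numerical, $n=1$, averaged over data | within 9.03% |
| Barthe–Klartag [2] | prior | even log-concave likelihoods | at most $n$ |
| Brascamp–Lieb [3] and a trace bound | relaxation | all data | at most $n+1$ |
| **Theorem 2** | relaxation | all data | **at most $k+11$; worst case at least $k+1$** |

## 2 Preliminaries

An HProbZ predicts $z_t=c_t+G_{b,t}\beta+G_{d,t}\alpha+G_{s,t}\nu_t$. The binary vector $\beta$ selects a mode, $\alpha$ is uniform on $Q=[-1,1]^n$, and the $\nu_t$ are independent standard Gaussian vectors. As in the variance bound of [1], we condition on the mode and absorb it into the center. Stacking the revealed coordinates gives

$$z=c+G_d\alpha+G_s\nu,\qquad \Sigma_s:=G_sG_s^\top\succ0 .$$

No matrix is assumed diagonal. The exact posterior of $\alpha$ is

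$$\mu_{J,\eta}(d\alpha)\propto \exp\big(\eta\cdot\alpha-\tfrac12\alpha^\top J\alpha\big)\mathbf 1_Q(\alpha)\,d\alpha, \tag{1}$$

where $J=G_d^\top\Sigma_s^{-1}G_d$ and $\eta=G_d^\top\Sigma_s^{-1}(z-c)$. We write $k=\operatorname{rank}J$, which is at most the number of revealed scalars. The relaxed prior $\mathcal N(0,I/3)$ gives the posterior covariance

$$R=(3I+J)^{-1}.$$

**The gap.** Let $C$ be the covariance of (1). Each coordinate has variance at most $1/3$ (Lemma 7), so $C\preceq(n/3)I$. The Brascamp–Lieb inequality [3] gives $C^{-1}\succeq J$. Together these yield $C\preceq(n+1)R$. This says little about a zonotope with many generators of which only a few combinations have been observed.

## 3 Variance Inflation under Refinement

**Definition 1 (Inflation factor).** Let $\Lambda_k$ be the least constant such that $\operatorname{Cov}(\mu_{J,\eta})\preceq\Lambda_k(3I+J)^{-1}$ for every $n$, every $\eta\in\mathbb R^n$ and every $J\succeq0$ of rank $k$.

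**Theorem 2 (Dimension-free inflation bound).** *For every $k\ge1$,*

$$k+1\;\le\;\Lambda_k\;\le\;k+11 .$$

*Proof sketch.* To each coordinate marginal we attach a slack in $[0,1]$, which vanishes for truncated exponential laws. A log-concave likelihood depending on $d$ linear forms creates total slack at most $d$. We reweight the posterior toward the upper and lower tails of the forecast, which adds one linear form. A one-dimensional inequality charges the resulting shift of each coordinate mean to its slack, with a constant that is exact for the uniform law. Summing gives the upper bound (App. A.5). The lower bound is in §5. ∎

Thus, at every unobserved step $s$ and whatever values were revealed,

$$\operatorname{Cov}(z_s\mid z,\beta)\preceq(k+11)\,G_{d,s}RG_{d,s}^\top+G_{s,s}G_{s,s}^\top .$$

For a single observation, a classical monotonicity theorem gives the exact value.

**Proposition 3 (One observation).** $\Lambda_1=2$.

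The proof is in App. A.6. Removing the noise from Theorem 2 gives a geometric statement.

**Corollary 4 (Sections of the cube).** *Let $X$ be uniform on $Q\cap H$, where $H$ is an affine subspace of codimension $k<n$ that meets the interior of $Q$. Then $\operatorname{Var}(v\cdot X)\le(k+11)/3$ for every unit vector $v$. The value $(k+1)/3$ is attained.*

*Proof.* Write $H=\{A\alpha=z\}$ with $A$ of full row rank, and take $J=A^\top A/\varepsilon$ and $\eta=A^\top z/\varepsilon$. Then $R\preceq I/3$, and (1) converges weakly to the law of $X$ as $\varepsilon\to0$. The value $(k+1)/3$ occurs for $H=\{\alpha_1=\dots=\alpha_{k+1}\}$. ∎

## 4 Curvature and Prediction Intervals

Let $e^{-U}$ be the density of $z$, and let $\Sigma=G_dG_d^\top/3+\Sigma_s$ be its covariance. For the Gaussian relaxation, $\nabla U$ is affine with slope $\Sigma^{-1}$. The exact density can have a nearly flat plateau, so no comparable pointwise bound on its Hessian is possible. The comparison does hold between distant points.

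**Theorem 5 (Sharp curvature inequality).** *With $k=\operatorname{rank}G_d$, all $z,\tilde z$ satisfy*

$$\langle\nabla U(z)-\nabla U(\tilde z),\,z-\tilde z\rangle\;\ge\;(z-\tilde z)^\top\Sigma^{-1}(z-\tilde z)-12k .$$

*The term $12k$ cannot be decreased. The coefficient $1$ of the quadratic form cannot be increased, whatever additive term is allowed.*

*Proof sketch.* Compare the posteriors at $z$ and $\tilde z$ coordinate by coordinate. Each has total slack at most $k$, and $\nabla U$ is determined by the posterior mean. See App. A.7. ∎

**Theorem 6 (Intervals under the exact posterior).** *Let $w=v\cdot\alpha+\sigma\nu_0$ be a forecast with $\sigma>0$ and independent standard Gaussian noise $\nu_0$. Let $s^2=v^\top Rv+\sigma^2$ be its relaxed variance. For every observed $z$ there is an interval $I_z$ of half-width $\sqrt{3(k+1)}\,s$ such that*

$$\mathbb P\big(\operatorname{dist}(w,I_z)>\gamma s\mid z\big)\le2\Phi(-\gamma)\qquad\text{for all }\gamma\ge0,$$

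*where $\Phi$ is the standard normal distribution function.*

The proof is in App. A.8. The guarantee has the form of an HProbZ prediction set: a bounded core with a Gaussian margin.

## 5 Examples

**Observing agreement.** Take $n=k+1$ and reveal $z_j=\alpha_j-\alpha_{j+1}+\sigma\nu_j$ for $j\le k$. Suppose that $z=0$, the most likely value. Let $T=\sum_j\alpha_j$. Since $J\mathbf 1=0$, both the prior and the relaxed variance of $T$ equal $n/3$.

As $\sigma\to0$, the exact posterior becomes uniform on the main diagonal. Then $T$ is uniform on $[-n,n]$, with variance $n^2/3$. This proves $\Lambda_k\ge k+1$.

In this limit an interval of coverage $1-\epsilon$ needs half-width $(1-\epsilon)\sqrt{3(k+1)}$ relaxed standard deviations, which matches the leading term of Theorem 6. For $k=16$, the relaxed interval of two standard deviations has true coverage $2/\sqrt{51}\approx28\%$.

**Observing an extreme value.** Reveal $\alpha_1+\epsilon\sum_{i\ge2}\alpha_i$ in the noiseless limit, at a value approaching its maximum. The posterior collapses onto a vertex, while $R$ does not depend on the value. So there is no lower bound of the form $C\succeq cR$, even for $k=1$. For small $\epsilon$, the relaxed mean of $\sum_{i\ge2}\alpha_i$ is also wrong by order $\sqrt n$ relaxed standard deviations.

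## 6 Related Work

**Probabilistic zonotopes.** The model and the problem of bounding the relaxation error come from [1]. Modares et al. [4] study constraint-based refinement of probabilistic zonotopes for reachability analysis.

**Perturbed product measures.** The closest result we know is Theorem 18 of Barthe and Klartag [2]. It states that an even log-concave perturbation of a product of $n$ even log-concave measures increases the covariance by a factor of at most $n$. They also observe that concentrating on the main diagonal of the cube gives order $n$, and our first example realizes this through observations. For posteriors (1), Theorem 2 replaces dimension by rank, needs no symmetry, and compares with the smaller matrix $R$.

The transference principles of Barthe and Milman [5] control log-concave perturbations through a density ratio. They suggest a bound of order $k$, but their constants are unspecified. Our contribution is the exact leading term with a bounded remainder.

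**Conditioning and convex geometry.** Proposition 3 is a short consequence of Efron's theorem [6] and the negative dependence it implies [7]. That argument is specific to one constraint. Lemma 8 is a functional version of the subspace concentration property of cone-volume measures [8]. The sign-change arguments in Lemmas 7 and 10 follow Karlin and Novikoff [9]; see [10] for their use with log-concave moments.

## 7 Conclusion

Under the uniform prior, each scalar observation can add one multiple of the relaxed variance to a forecast. Up to an additive constant it can add no more, however many bounded generators the model has.

**Limitations.** We do not determine $\Lambda_k$ exactly for $k\ge2$. We conjecture that it equals $k+1$, and the constant $11$ is not optimized. The elementary bound $n+1$ is better when $n<k+10$. All results are conditional on the mode and concern the worst observation. Averaged over data, the exact covariance is at most $R$, since $R$ is the error covariance of the best linear estimator. Finally, $I_z$ need not be centered at the relaxed mean.

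## A Full Proofs

**Appendix outline.** A.1–A.4 prove four lemmas, and A.5–A.8 prove the results of the body. Throughout we use Prékopa's theorem that linear images of log-concave measures are log-concave (see [3]).

### A.1 Comparison with truncated exponentials

For a continuous log-concave probability density $f$ on $[-1,1]$ with mean $m$, define its *imbalance* and *slack* by

$$a=f(1)-f(-1),\qquad \delta=1-(1-m)f(1)-(1+m)f(-1).$$

Let $e_t(x)=te^{tx}/(2\sinh t)$, with $e_0=1/2$. This density has imbalance $t$ and slack $0$. Its mean is

$$L(t)=\coth t-\frac1t=\sum_{j\ge1}\frac{2t}{t^2+\pi^2j^2},$$

and its variance is $L'(t)\le\sum_j2/(\pi^2j^2)=1/3$. Hence $\tau=L^{-1}$ is odd and $\tau'\ge3$. We need three estimates:

$$\tau(m)\ge3m+\tfrac14\quad\text{for }m\ge\tfrac12, \tag{2}$$

$$(1-m)\tau(m)\le1\quad\text{for }m\ge0, \tag{3}$$

$$e_{\tau(m)}(-1)\le(1-m)/12\quad\text{for }m>\tfrac7{11}. \tag{4}$$

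Estimate (2) follows from $L(7/4)=0.490\ldots<1/2$. For $t=\tau(m)>0$ we have $1-m=1/t-2/(e^{2t}-1)$, which gives (3). It also gives $e_t(-1)/(1-m)=t^2/(e^{2t}-1-2t)$. This ratio decreases in $t$ and equals $4/(e^4-5)<1/12$ at $t=2$. By (2), $t>2$ when $m>7/11$, which proves (4).

**Lemma 7.** *Let $t=\tau(m)$. Then:*

1. *$\epsilon_\pm:=e_t(\pm1)-f(\pm1)\ge0$, and*
$$a=t-\epsilon_++\epsilon_-,\qquad \delta=(1-m)\epsilon_++(1+m)\epsilon_-\ge0.$$
2. *$\int\phi f\le\int\phi e_t$ for every convex $\phi$. In particular, $f$ has variance at most $1/3$.*
3. *$f(x)\ge f(-1)e^{t(1+x)}$ for $x\in[-1,m]$.*

*Proof.* Assume $f\ne e_t$. The ratio $g=f/e_t$ is log-concave, so $\{g>1\}$ is a nonempty interval. The difference $f-e_t$ integrates to zero against affine functions.

If the interval contained $1$ and had left end $x_0$, then $(x-x_0)(f-e_t)$ would be nonnegative with positive integral, which is impossible. The same applies at $-1$. This gives $\epsilon_\pm\ge0$, and the formulas follow by subtracting those for $e_t$.

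For (2) of the lemma, subtract from $\phi$ its chord through the ends of the interval. The result has sign opposite to that of $f-e_t$.

For the last claim, Jensen's inequality and nonnegativity of relative entropy give $\log g(m)\ge\int f\log g\ge0$. Since $g(-1)\le1$, log-concavity yields $g\ge g(-1)$ on $[-1,m]$. ∎

### A.2 The total slack

**Lemma 8.** *Let $\Psi(\alpha)=e^{\eta\cdot\alpha}\psi(V\alpha)$, where $V:\mathbb R^n\to\mathbb R^d$ is linear and onto, and $\psi\ge0$ is $C^1$ and log-concave. Suppose $Z=\int_Q\Psi>0$. Let $m_i,a_i,\delta_i$ belong to the $i$th marginal of the density $\Psi\mathbf 1_Q/Z$. Then*

$$(a_i)_{i\le n}=\frac1Z\int_Q\nabla\Psi,\qquad\sum_i\delta_i\le d .$$

*Proof.* The marginals are continuous and log-concave. Integrating $\partial_i\Psi$ over $Q$ gives the first formula. Integrating $\partial_i((\alpha_i-m_i)\Psi)$ gives

$$\delta_i=-\frac1Z\int_Q(\alpha_i-m_i)\,\partial_i\Psi .$$

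Let $\rho$ be the log-concave density of the image of $e^{\eta\cdot\alpha}\mathbf 1_Q\,d\alpha$ under $V$. Put $\bar y=Vm$ and

$$K(s)=\int\psi\big(\bar y+s(y-\bar y)\big)\rho(y)\,dy .$$

In the formula for $\delta_i$, the term containing $\eta_i$ vanishes because $m_i$ is the mean. Hence $\sum_i\delta_i=-K'(1)/Z$.

For $s\ge1$, a change of variables and log-concavity of $\rho$ give

$$K(s)=s^{-d}\int\psi(y)\,\rho\Big(\bar y+\frac{y-\bar y}{s}\Big)dy\;\ge\; s^{-d}Z\;\mathbb E\Big[\Big(\frac{\rho(\bar y)}{\rho(V\alpha)}\Big)^{1-1/s}\Big],$$

where the expectation is under $\Psi\mathbf 1_Q/Z$. The function $\rho^{-(1-1/s)}$ is convex where $\rho>0$, and $\mathbb E[V\alpha]=\bar y$. By Jensen's inequality the expectation is at least $1$. Thus $K(s)\ge s^{-d}K(1)$ for $s\ge1$, and so $K'(1)\ge-dZ$. ∎

### A.3 An inequality for two densities

Let $f,\tilde f$ be two densities as in A.1, and put $\Delta=m-\tilde m$. Consider the inequality

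$$\Delta^2\le B(\delta+\tilde\delta)+\tfrac13\Delta(a-\tilde a). \tag{5}$$

It is unchanged if we swap the densities or reflect both, and it holds when $\Delta=0$.

**Lemma 9.** *Inequality (5) always holds for $B=2$. Suppose it fails for some $B\ge3/2$, with $\Delta>0$, and put $\omega=f(-1)+\tilde f(1)$. Then*

$$m>\tfrac7{11},\qquad\tilde m<-\tfrac7{11},\qquad\omega<\tfrac2{33},\qquad 2B(1-\omega)<\Delta^2+\tfrac13\Delta\omega .$$

*Proof.* Let $\Delta>0$ and $B\ge3/2$. The right side of (5) is $H+\tilde H$, where

$$H=B\delta+\Delta a/3,\qquad\tilde H=B\tilde\delta-\Delta\tilde a/3.$$

Call $f$ *pinned* if $3B(1-m)<\Delta$, and call $\tilde f$ pinned if $3B(1+\tilde m)<\Delta$.

If $f$ is not pinned, Lemma 7 gives

$$H=\tfrac\Delta3\tau(m)+\epsilon_+\big(B(1-m)-\tfrac\Delta3\big)+\epsilon_-\big(B(1+m)+\tfrac\Delta3\big)\ge\tfrac\Delta3\tau(m).$$

If $f$ is pinned, then $\frac92(1-m)<\Delta<1+m$, so $m>7/11$. By Lemma 7 and (4), $f(-1)\le(1-m)/12<1/33$. The coefficient of $f(1)$ in $H$ is now positive, so

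$$H\ge B-f(-1)\big(2B+\tfrac\Delta3\big)\ge Bm. \tag{6}$$

Reflection gives the corresponding bounds for $\tilde H$. There are three cases.

*Neither density is pinned.* Then $H+\tilde H\ge\frac\Delta3(\tau(m)-\tau(\tilde m))\ge\Delta^2$.

*Exactly one is pinned.* By symmetry, let it be $f$. It suffices to show that

$$S:=\Delta^2+\tfrac\Delta3\tau(\tilde m)\le Bm.$$

- If $\tilde m\ge0$, then $\Delta\le m(1-\tilde m)$, and (3) gives $S\le m+m/3$.
- If $-\frac12\le\tilde m<0$, then $\tau(\tilde m)\le3\tilde m$, so $S\le\Delta m\le\frac32m$.
- If $\tilde m<-\frac12$, then (2) gives $S\le\Delta(m-\frac1{12})\le\frac{11}{12}\Delta m$. Since $\tilde f$ is not pinned, $\Delta\le3B(1+\tilde m)\le3B(2-\Delta)$. Hence $\Delta\le6B/(3B+1)\le12B/11$.

In each subcase $S\le Bm$.

*Both are pinned.* The second bound in (6) and its reflection give $H+\tilde H\ge B\Delta$, which is at least $\Delta^2$ when $B=2$. The first gives $H+\tilde H\ge2B(1-\omega)-\Delta\omega/3$. Failure of (5) therefore implies all the stated inequalities. ∎

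### A.4 Two moment bounds

Fix $p=22$ and $r=(p+1)^{-1/p}$, the $L^p$ norm of a uniform variable on $[-1,1]$. Since $(4/3)^{11}>23$, we have $r^2>3/4$.

**Lemma 10.**

1. *If $X$ has a density as in A.1, there is $b\in(-1,1)$ with $\|X-b\|_p\le\min(r,1-|b|)$.*
2. *If $T$ has a log-concave density, variance $\sigma^2$ and third central moment zero, then $\|T-b\|_p\ge\sqrt3\,r\sigma$ for every real $b$.*

*Proof of the first claim.* By the convex comparison in Lemma 7 and reflection, we may assume that $X$ has density $e_t$ with $t\ge0$. For $t=0$ take $b=0$.

For $t>0$, let $b\in(0,1)$ minimize $\mathbb E(X-b)^p$, and call the minimum $F(t)$. Put $Y=X-b$, so that $\mathbb EY^{p-1}=0$. Extend $e_t$ by zero. The function $o(y)=e_t(b+y)-e_t(b-y)$ is positive on $(0,1-b)$ and nonpositive afterwards, and $\int_0^\infty y^{p-1}o(y)\,dy=0$.

Inserting the decreasing factor $y^{2-p}$ into this integral gives $\mathbb EY\ge0$. Inserting the increasing factor $y^2$ gives $\mathbb EY^{p+1}\le0$. Since $b$ is the minimizer,

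$$F'(t)=\operatorname{Cov}(Y^p,X)=\mathbb EY^{p+1}-F(t)\,\mathbb EY\le0 .$$

Thus $F(t)\le F(0)=r^p$. Integration by parts, using $e_t'=te_t$ and $\mathbb EY^{p-1}=0$, also gives

$$tF(t)=e_t(1)(1-b)^p-e_t(-1)(1+b)^p\le t(1-b)^p .$$

*Proof of the second claim.* Let $W$ be uniform on $[x_1,x_4]$ with the same mean and variance as $T$. The moments of $T$ and $W$ then agree through order three.

Let $u$ be the density of $T$ minus that of $W$. It is nonnegative outside $[x_1,x_4]$. Inside, it is positive exactly on an interval, with ends $x_2\le x_3$; if that interval is empty, take $x_2=x_3$. Hence $u(x)\prod_j(x-x_j)\ge0$ almost everywhere.

Let $P$ be the cubic that interpolates $\phi(x)=(x-b)^p$ at the $x_j$, counted with multiplicity. Since $\phi^{(4)}\ge0$, the remainder $\phi-P$ has the sign of $\prod_j(x-x_j)$. Therefore

$$\mathbb E\phi(T)-\mathbb E\phi(W)=\int(\phi-P)\,u\ge0 .$$

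By symmetry and convexity, $\|W-b\|_p\ge\|W-\mathbb EW\|_p=\sqrt3\,r\sigma$. ∎

### A.5 Proof of Theorem 2

Fix $v$ with $v^\top Rv=1$, and put $T=v\cdot\alpha$. We show that $\operatorname{Var}T\le k+11$ under $\mu=\mu_{J,\eta}$.

**Step 1: removing skewness.** Replace $\eta$ by $\eta+\lambda v$. The variance of $T$ is positive and smooth in $\lambda$. It tends to zero as $|\lambda|\to\infty$, because $T$ is bounded and concentrates at an end of its range. It suffices to treat a maximizing $\lambda$. The derivative of the variance is the third central moment, which therefore vanishes.

**Step 2: two reweighted posteriors.** Choose $b_0$ so that $Y=T-b_0$ satisfies $\mathbb EY^{p-1}=0$, and write $M_j=\mathbb E|Y|^j$. With $Y_\pm=\max(\pm Y,0)$, define the probability measures

$$d\mu_\pm=\frac{2\,Y_\pm^{\,p-1}}{M_{p-1}}\,d\mu .$$

Let $m,a,\delta$ be the vectors of marginal means, imbalances and slacks of $\mu_+$. Let $\tilde m,\tilde a,\tilde\delta$ be those of $\mu_-$, and put $\Delta=m-\tilde m$.

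Both measures have the form in Lemma 8 with $d\le k+1$. That lemma and the definition of $\mu_\pm$ give

$$\sum_i(\delta_i+\tilde\delta_i)\le2(k+1),\qquad a-\tilde a=-J\Delta+\frac{2(p-1)M_{p-2}}{M_{p-1}}\,v,\qquad v\cdot\Delta=\frac{2M_p}{M_{p-1}} . \tag{7}$$

Set

$$D=\frac{2r\,M_p^{1-1/p}}{M_{p-1}},\qquad B=\frac{D^2}2 .$$

Since $\|Y\|_{p-1}\le\|Y\|_p$, we have $D\ge2r$, and so $B>3/2$.

**Step 3: every coordinate satisfies (5) with this $B$.** Fix a coordinate $X=\alpha_i$, and drop the index $i$ in this step. After a reflection we may assume $\Delta>0$. Let $f,\tilde f$ be the densities of $X$ under $\mu_+,\mu_-$.

Apply the first part of Lemma 10 to $X$ under $\mu$, and put $h=1-|b|$. Hölder's inequality gives

$$\begin{aligned}\Delta+2\mathbb E_+(b-X)_++2\mathbb E_-(X-b)_+&=\mathbb E_+|X-b|+\mathbb E_-|X-b|\\&=\frac{2\,\mathbb E\big[|X-b|\,|Y|^{p-1}\big]}{M_{p-1}}\;\le\; D\min(1,h/r).\end{aligned} \tag{8}$$

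Suppose that (5) fails. By Lemma 9, $\Delta>1$, $\omega<2/33$, and

$$D^2(1-\omega)<\Delta^2+\tfrac13\Delta\omega. \tag{9}$$

It follows that $\Delta^2/D^2>(1-\omega)/(1+\omega/3)>93/101$. By (8), $h\ge r\Delta/D$. Hence $h^2>\frac34\cdot\frac{93}{101}>0.69$ and $h>0.83$.

We have $b\ge-1+h$ and $-1+h\le0<m$. The last part of Lemma 7 therefore gives

$$2\mathbb E_+(b-X)_+\ge2f(-1)\int_0^h(h-x)\big(1+\tau(m)x\big)\,dx=f(-1)\,h^2\Big(1+\frac{h\,\tau(m)}3\Big).$$

Since $m>7/11$, estimate (2) gives $\tau(m)/3\ge m+\frac1{12}>\Delta-\frac{11}{12}$. The reflected argument applies to $\tilde f$. Inserting both bounds in (8) yields

$$D\ge\Delta+\kappa\omega,\qquad\kappa:=0.69\Big(1+0.83\big(\Delta-\tfrac{11}{12}\big)\Big).$$

Because $\omega<2/33$ and $\Delta>1$,

$$2\kappa(1-\omega)>1.29\,(0.239+0.83\Delta)>0.3+1.07\Delta>\Delta+\tfrac13 .$$

Consequently,

$$D^2(1-\omega)\ge(\Delta^2+2\kappa\Delta\omega)(1-\omega)=\Delta^2+\Delta\omega\big(2\kappa(1-\omega)-\Delta\big)\ge\Delta^2+\tfrac13\Delta\omega .$$

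This contradicts (9).

**Step 4: summation.** Sum (5) over the coordinates, multiply by $3$, and use (7):

$$\Delta^\top(3I+J)\Delta\le3D^2(k+1)+\frac{4(p-1)M_{p-2}M_p}{M_{p-1}^2}.$$

By Cauchy–Schwarz and $v^\top Rv=1$, the left side is at least $(v\cdot\Delta)^2=4M_p^2/M_{p-1}^2$. Dividing by $4M_p^{2-2/p}/M_{p-1}^2$ gives

$$\|Y\|_p^2\le3r^2(k+1)+(p-1)\frac{M_{p-2}}{M_p^{1-2/p}}\le3r^2(k+1)+21 .$$

By Step 1 and the second part of Lemma 10, $\|Y\|_p^2\ge3r^2\operatorname{Var}T$. Therefore

$$\operatorname{Var}T\le k+1+\frac7{r^2}<k+1+\frac{28}3<k+11 .$$

The lower bound was proved in §5. ∎

### A.6 Proof of Proposition 3

Efron's theorem [6] states that if $X_1,\dots,X_N$ are independent with log-concave densities and $\phi$ is coordinatewise nondecreasing, then $\mathbb E[\phi(X)\mid\sum_iX_i=s]$ is nondecreasing in $s$.

Write $J=uu^\top$ and $\theta=(\sqrt3,u)$. Take independent variables $x_0\sim\mathcal N(0,1/3)$ and $x_i\sim e_{\eta_i}$, and condition on $\theta\cdot x=0$. Then $(x_1,\dots,x_n)$ has law (1). Let $\widehat C$ be the conditional covariance of the full vector $x$.

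Coordinates with $\theta_i=0$ are independent of the others. For distinct remaining coordinates, Efron's theorem shows that $\mathbb E[\theta_jx_j\mid\theta_ix_i]$ is nonincreasing. Thus the matrix $(\theta_i\theta_j\widehat C_{ij})$ has nonpositive off-diagonal entries and zero row sums. It is a graph Laplacian, so it is at most twice its diagonal. Hence $\widehat C\preceq2\operatorname{diag}\widehat C$.

All diagonal entries of $\widehat C$ are at most $1/3$. For $i\ge1$ this is Lemma 7. For $x_0$ it is the Brascamp–Lieb inequality, since its density is that of $\mathcal N(0,1/3)$ times a log-concave function.

Since $\widehat C\theta=0$, we obtain $\widehat C\preceq\frac23(I-\theta\theta^\top/|\theta|^2)$. The block of the right side indexed by $1,\dots,n$ is $2(3I+uu^\top)^{-1}$. The lower bound is in §5. ∎

### A.7 Proof of Theorem 5

Let $m,a$ and $\tilde m,\tilde a$ be the means and imbalances of the posteriors at $z$ and $\tilde z$. Differentiating the convolution, and then applying Lemma 8, gives

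$$\nabla U(z)=\Sigma_s^{-1}(z-c-G_dm),\qquad a=G_d^\top\nabla U(z).$$

Put $\Delta=m-\tilde m$ and $g=\nabla U(z)-\nabla U(\tilde z)$. Then $z-\tilde z=G_d\Delta+\Sigma_sg$ and $a-\tilde a=G_d^\top g$.

Each posterior has total slack at most $k$. Summing (5) with $B=2$ gives $3|\Delta|^2\le12k+\Delta\cdot(a-\tilde a)$. Hence

$$g\cdot(z-\tilde z)=\Delta\cdot(a-\tilde a)+|G_s^\top g|^2\ge|\xi|^2-12k,\qquad\xi:=(\sqrt3\,\Delta,\;G_s^\top g).$$

The matrix $M=[\,G_d/\sqrt3,\ G_s\,]$ satisfies $MM^\top=\Sigma$ and $M\xi=z-\tilde z$. Since $M^\top\Sigma^{-1}M$ is an orthogonal projection, $(z-\tilde z)^\top\Sigma^{-1}(z-\tilde z)\le|\xi|^2$. This proves the inequality.

For sharpness of $12k$, take $c=0$, $G_d=I_k$, $G_s=\sigma I_k$ and $z=-\tilde z=\theta\mathbf 1$ with $0<\theta<1$. As $\sigma\to0$, the left side tends to $0$ and the quadratic form tends to $12k\theta^2$. Now let $\theta\to1$.

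For the coefficient, take $G_d=\epsilon I_k$ and $G_s=I_k$. Then $\nabla U(z)-z$ is bounded, while $\Sigma=(1+\epsilon^2/3)I_k$. For small $\epsilon$, any coefficient above $1$ fails as $|z-\tilde z|\to\infty$. ∎

### A.8 Proof of Theorem 6

Rescale so that $s=1$. The pair $(z,w)$ is a single-mode HProbZ whose bounded generator has rank at most $k+1$. By the Schur complement formula, the last diagonal entry of its inverse covariance is $1/s^2=1$.

Let $e^{-u}$ be the conditional density of $w$ given $z$, and put $\ell=\sqrt{12(k+1)}$. The function $u$ is smooth and convex. For $x>y$,

$$u'(x)-u'(y)\ge x-y-\ell. \tag{10}$$

This follows from convexity when $x-y\le\ell$. Otherwise Theorem 5 gives the stronger lower bound $x-y-\ell^2/(x-y)$.

Let $x_0$ minimize $u$, and put $b=\inf_{y\le x_0}(y-u'(y))$. By (10), $x-u'(x)\le b+\ell$ for all $x\ge x_0$. In particular $b\le x_0\le b+\ell$. Therefore

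$$u'(x)\ge x-(b+\ell)\quad\text{for }x\ge b+\ell,\qquad u'(x)\le x-b\quad\text{for }x\le b .$$

Take $I_z=[b,b+\ell]$. Conditional on $w$ lying on a given side of $I_z$, its distance $x$ from $I_z$ has density $e^{-x^2/2}$ times a nonincreasing function. That distance is stochastically dominated by the absolute value of a standard Gaussian, which proves the claim. ∎
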